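\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Rsch}{\mathbf{R}}
\newcommand{\Ssch}{\mathbf{S}}
\newcommand{\DES}{\mathcal{E}}
\newcommand{\Tsig}{\mathcal{T}}
\newcommand{\Fsig}{\mathcal{F}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\Triple}{\mathit{Triple}}
\newcommand{\typing}{\mathit{typing}}
\newcommand{\bag}{\mathit{bag}}
\newcommand{\prof}{\mathit{prof}}
\newcommand{\dbl}{\mathbin{::}}
\newcommand{\tight}{\bar\delta}

\title{Consistency of Typed Relational to RDF Data Exchange with Counting, Disjunction, and Inverse Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A relational to RDF data exchange setting is \emph{consistent} if the triples exported from any valid database extend to a finite graph that satisfies the target Shape Expression schema (ShEx). Boneva, Lozano, and Staworko characterized consistency of \emph{fully-typed} settings with injective, non-overlapping IRI constructors, when the source has functional dependencies and each shape is a list of outgoing predicates with multiplicities \texttt{1}, \texttt{?}, \texttt{*}, \texttt{+}. We extend their characterization to arbitrary tuple and equality generating dependencies on the source, and to shapes given by arbitrary regular bag expressions over outgoing and incoming predicates. The result holds for all such schemas under the single-type semantics, and for deterministic ones under the multi-type semantics. Consistency is then decidable exactly when finite implication of equality generating dependencies is decidable for the source. It is $\Pi_2^p$-complete for functional and unary inclusion dependencies, and for primary and foreign keys. For sources with functional dependencies we also show that finite-domain columns make the problem coNEXPTIME-complete, and that it is EXPTIME-complete for a class of \emph{weakly-typed} settings with deterministic schemas without inverse predicates.
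\end{abstract}

\section{Introduction}

In \emph{data exchange}, a set of \emph{source-to-target tuple generating dependencies} (st-tgds) says which facts a target database must contain, given a source database~\cite{fagin05}. A \emph{solution} contains these facts, possibly together with others, and satisfies the target schema. The designer of a setting wants to know in advance that it is \emph{consistent}, that is, that no valid source database is left without a solution.

When the target is an RDF graph, its structure can be prescribed by a \emph{Shape Expression schema} (ShEx)~\cite{staworko15,boneva17}. Boneva, Lozano, and Staworko~\cite{boneva18} formalized data exchange from relational databases to such graphs. Their main theorem concerns \emph{fully-typed} settings, in which the st-tgds declare the type of every node they create. It says that such a setting is consistent if and only if it is \emph{key-covered}: the source forces a unique value wherever the target allows only one. They also show that this condition is decidable. Their source schemas have functional dependencies only, and their shapes are lists of outgoing predicates with multiplicities \texttt{1}, \texttt{?}, \texttt{*}, \texttt{+}. They leave larger fragments of ShEx for future work.

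Here a shape may be any \emph{regular bag expression}. It may use disjunction, nested repetition, and numeric bounds, and it may constrain incoming as well as outgoing triples. The source may have foreign keys and other dependencies. In this generality it is no longer enough to compare the exported data with the bounds written in the schema.

\begin{example}\label{ex:mentor}
A company has a relation $\mathit{Emp}(\mathit{id},\mathit{kind},\mathit{contact})$ with key $\mathit{id}$, and a mentoring plan $\mathit{Plan}(\mathit{id},\mathit{rank},\mathit{slot},\mathit{mentor})$ with keys $(\mathit{id},\mathit{rank})$ and $(\mathit{slot},\mathit{mentor})$. The target schema asks that every employee have either an email address or a phone number, have two or three mentors, and mentor at most two people:
\begin{align*}
\mathsf{TEmp}\to{}&(\mathsf{email}\dbl\Lit\mid\mathsf{phone}\dbl\Lit),\\
&(\mathsf{mentor}\dbl\mathsf{TEmp})^{[2,3]},\ (\mathsf{mentor}^-\dbl\mathsf{TEmp})^{[0,2]}.
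\end{align*}
The data is exported by the rules below. The \emph{IRI constructor} $f$ turns identifiers into nodes of type $\mathsf{TEmp}$, and type assertions are omitted.
\begin{align*}
\mathit{Emp}(x,\text{``e''},c)&\Rightarrow\Triple(f(x),\mathsf{email},c)\\
\mathit{Emp}(x,\text{``p''},c)&\Rightarrow\Triple(f(x),\mathsf{phone},c)\\
\mathit{Plan}(x,i,j,y)&\Rightarrow\Triple(f(x),\mathsf{mentor},f(y))\qquad(i\in\{1,2,3\},\ j\in\{1,2\})
\end{align*}
By the keys, an exported employee has at most one contact, three mentors, and two mentees, so no upper bound is ever exceeded. The setting is nevertheless inconsistent. A solution with $n$ employees has at least $2n$ and at most $2n$ mentoring triples between them, so nobody can have three mentors. Our main theorem shows that the setting becomes consistent once the rules with $i=3$ are removed.\qed
\end{example}

Our results are the following. The first three concern fully-typed settings. They hold for all schemas if each node has one type (the \emph{single-type} semantics), and for deterministic schemas if a node may have several (the \emph{multi-type} semantics, used in~\cite{boneva18}). IRI constructors are injective and have disjoint ranges unless we say otherwise.
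\begin{itemize}
\item A setting is consistent if and only if it is \emph{shape-covered}, for arbitrary tuple and equality generating dependencies on the source (Theorem~\ref{thm:main}). On the settings of~\cite{boneva18} this condition is key-coveredness. Consistency is decidable for a class of source schemas exactly when finite implication of equality generating dependencies is (Theorem~\ref{thm:decidable}).
\item For functional and unary inclusion dependencies, and for primary and foreign keys, consistency is $\Pi_2^p$-complete. It is coNP-complete for single-occurrence shapes, and in polynomial time for lists with bounded multiplicities (Theorem~\ref{thm:complexity}).
\item For functional dependencies and finite-domain columns, consistency is coNEXPTIME-complete. It remains decidable if constructors are string templates that may be non-injective and may overlap within a type (Theorem~\ref{thm:concrete}).
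\item For functional dependencies and deterministic schemas without inverse predicates, full typing can be relaxed to \emph{weak typing}. Consistency under the multi-type semantics is then EXPTIME-complete (Theorem~\ref{thm:weak}).
\end{itemize}
The main tool is a completion theorem (Theorem~\ref{thm:completion}). Any schema can be \emph{tightened} in polynomial time, after which the existence of a finite single-typed solution can be tested one node at a time.

\medskip\noindent
\textbf{Related Work.} \textit{Relational to RDF Data Exchange.}
The closest work after~\cite{boneva18} is by the same authors~\cite{boneva20}. They drop full typing, but keep the four multiplicities, outgoing predicates, and functional dependencies. They state that consistency is coNP-complete for deterministic schemas, and $\Pi_2^p$-hard for nondeterministic ones, for which they give no upper bound. We do not use these results. Neither framework contains the other: theirs has no restriction on how types propagate, and ours has richer shapes and sources. Type checking of graph transformations~\cite{boneva23} and the inference of shapes from mappings~\cite{thapa22} ask what the exported graph itself satisfies, whereas a solution may add nodes and triples.

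\smallskip\noindent
\textit{Finite Models of Cardinality Constraints.}
Linear inequalities are a classical tool for finite satisfiability of conceptual schemas~\cite{lenzerini90,calvanese94} and of guarded two-variable logics with counting or arithmetic~\cite{pratt07,benedikt25}. The idea of removing multiplicities that no finite instance attains has been developed for class diagrams~\cite{feinerer11,balaban19}. Our completion theorem combines these ideas with the arithmetic encoding of regular bag expressions from~\cite{staworko15}. Its point is that tightening the expressions accounts for every obstacle to completing a given graph, even with disjunction and nested repetition.

\smallskip\noindent
\textit{Source Dependencies.}
Key-coveredness is an instance of functional dependency propagation through views~\cite{klug82}. For unions of conjunctive views that problem is tractable, and finite domains are known to make it harder~\cite{fan08}. We use direct products in the way Fagin does to build Armstrong databases~\cite{fagin82}. Our treatment of inclusion dependencies rests on~\cite{cosmadakis90,amarilli15}, and the good behavior of primary and foreign keys on finite instances is known from~\cite{rosati11}.

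\medskip\noindent
\textbf{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:tight} defines tightening and states the completion theorem. Section~\ref{sec:exchange} defines settings and solutions, and Section~\ref{sec:consistency} contains the main results. Section~\ref{sec:relax} relaxes their assumptions, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Relational Databases.}
We fix three disjoint infinite sets of \emph{IRIs}, \emph{blank nodes}, and \emph{literals}. A \emph{literal term} is a variable or a literal. Let $\varphi,\psi$ be conjunctions of relational atoms over literal terms, and let $\mathbf{x}$ list the variables of $\varphi$. A \emph{tuple generating dependency} (tgd) has the form $\varphi(\mathbf{x})\Rightarrow\exists\mathbf{y}.\,\psi(\mathbf{x},\mathbf{y})$. An \emph{equality generating dependency} (egd) has the form $\varphi(\mathbf{x})\Rightarrow t=t'$, where $t,t'$ are literals or variables of $\mathbf{x}$. Functional dependencies (fds), whose left-hand sides we assume nonempty, are expressed by egds, and inclusion dependencies are tgds.

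A \emph{source schema} $\Rsch$ is a finite set of relation symbols of positive arity with a finite set of tgds and egds. An \emph{instance} is a finite set of facts over literals, and it is \emph{valid} if it satisfies the dependencies. The schema \emph{implies} a dependency if all valid instances satisfy it. A \emph{match} of $\varphi$ in an instance is a valuation of $\mathbf{x}$ that makes $\varphi$ true.

\subsubsection*{Regular Bag Expressions.}
A \emph{bag} maps symbols to $\mathbb{N}\cup\{\omega\}$ and has finite support. Bags are ordered pointwise. A bag $v$ is \emph{finite} if it avoids $\omega$, and then $|v|$ is the sum of its entries. \emph{Regular bag expressions} (RBEs) are generated by
\[
E::=\emptyset\ \big|\ \varepsilon\ \big|\ a\ \big|\ (E,E)\ \big|\ (E\mid E)\ \big|\ E^{[l,u]},
\]
where $a$ is a symbol, $l\in\mathbb{N}$, and $l\le u\le\infty$. Numbers are written in binary. A \emph{position} is an occurrence of a subexpression. A \emph{derivation} of $E$ is a finite tree labeled by positions, with root labeled $E$, such that:
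\begin{itemize}
\item a vertex labeled by a concatenation $(e_1,e_2)$ has two children, labeled $e_1$ and $e_2$;
\item a vertex labeled by a disjunction $(e_1\mid e_2)$ has one child, labeled $e_1$ or $e_2$;
\item a vertex labeled by a repetition $e_1^{[l,u]}$ has between $l$ and $u$ children, all labeled $e_1$;
\item vertices labeled by $\varepsilon$ or by a symbol are leaves, and no vertex is labeled $\emptyset$.
\end{itemize}
The \emph{yield} of a derivation is the bag of symbols at its leaves, and $L(E)$ is the set of all yields. A bag $v$ \emph{fits} $E$ if every finite bag below $v$ is below some member of $L(E)$.

\subsubsection*{Typed Graphs and ShEx Schemas.}
Let $\Tsig$ be a finite set of \emph{shape names}. A \emph{typed graph} $G$ has a finite set of nodes, which are IRIs, blank nodes, or literals, and a finite set of triples $(n,p,m)$. Here $n$ is a non-literal node, $m$ is a node, and the \emph{predicate} $p$ is an IRI. Each node has a set of types $\typing(n)$, which is $\{\Lit\}$ for a literal and a subset of $\Tsig$ otherwise. The graph is \emph{single-typed} if each node has exactly one type. A graph \emph{contains} $G$ if it has all the nodes, triples, and type assignments of $G$.

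A \emph{label} is a predicate $p$ or its \emph{inverse} $p^-$, and $(p^-)^-=p$. A triple $(n,p,m)$ gives the \emph{arc} $(n,p,m)$ at $n$ and the arc $(m,p^-,n)$ at $m$. A \emph{triple constraint} is a symbol $\ell\dbl S$ with $\ell$ a label and $S\in\Tsig$, or a symbol $p\dbl\Lit$.

A \emph{ShEx schema} $\Ssch=(\Tsig,\Lambda,\delta)$ gives each $T\in\Tsig$ a finite set $\Lambda(T)$ of labels that it constrains, and an RBE $\delta(T)$ over triple constraints with labels in $\Lambda(T)$. By default $\Lambda(T)$ consists of the labels occurring in $\delta(T)$. We put $\Lambda(\Lit)=\emptyset$. A graph is \emph{correctly typed} if the following holds for every node $n$ and shape name $T\in\typing(n)$: one can choose a type $S\in\typing(m)$ for each arc $(n,\ell,m)$ with $\ell\in\Lambda(T)$, so that the resulting bag of symbols $\ell\dbl S$ is in $L(\delta(T))$. In a single-typed graph there is only one choice, and we call the resulting bag $\bag_G(n)$.

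A schema is \emph{deterministic} if, whenever $\ell\dbl S$ occurs in $\delta(T)$,
\begin{enumerate}
\item[(D1)] no $\ell\dbl S'$ with $S'\ne S$ occurs in $\delta(T)$, and
\item[(D2)] if $\ell^-\in\Lambda(S)$, then $\ell^-\dbl T$ occurs in $\delta(S)$.
\end{enumerate}
A schema is \emph{inverse-free} if no $\Lambda(T)$ contains an inverse label, in which case (D2) is vacuous. It is \emph{single-occurrence} if no symbol occurs twice in one $\delta(T)$. It is \emph{$k$-flat} if, in addition, each $\delta(T)$ is a concatenation of expressions $a^{[l,u]}$ whose finite bounds are at most $k$. The empty concatenation is $\varepsilon$. The schemas of~\cite{boneva18} are deterministic, inverse-free, and $1$-flat.

\section{ShEx Schemas as Systems of Inequalities}\label{sec:tight}

Fix a schema $\Ssch=(\Tsig,\Lambda,\delta)$. We describe how often each position can be used in a finite correctly typed graph. Let $r_T$ be the root position of $\delta(T)$. For a rational vector $x$ indexed by the positions of all the expressions $\delta(T)$, let $x(T,a)$ be the sum of $x_e$ over the occurrences $e$ of the symbol $a$ in $\delta(T)$. We call $x$ a \emph{flow} if:
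\begin{enumerate}
\item[(F1)] $x_e\ge0$ for all $e$; $x_e=0$ if $e$ is $\emptyset$; $x_e=x_{e_1}=x_{e_2}$ if $e=(e_1,e_2)$; and $x_e=x_{e_1}+x_{e_2}$ if $e=(e_1\mid e_2)$;
\item[(F2)] if $e=e_1^{[l,u]}$, then $l\,x_e\le x_{e_1}$, and also $x_{e_1}\le u\,x_e$ when $u<\infty$;
\item[(F3)] if $e=e_1^{[l,u]}$ and $x_e=0$, then $x_{e_1}=0$;
\item[(F4)] $x(T,p\dbl S)=x(S,p^-\dbl T)$ whenever $p\in\Lambda(T)$ and $p^-\in\Lambda(S)$;
\item[(F5)] if $S\in\Tsig$ and $x_{r_S}=0$, then $x(T,\ell\dbl S)=0$ for all $T$ and $\ell$.
\end{enumerate}
Flows are closed under sums and positive multiples. A position is \emph{dead} if it has value $0$ in all flows, and \emph{live} otherwise. All positions inside a dead one are dead.

The \emph{tightened} expression $\tight(T)$ is obtained from $\delta(T)$ as follows. Every maximal dead subexpression is replaced by $\emptyset$. In every live repetition $e=e_1^{[l,u]}$, the interval becomes $[l,l]$ if all flows satisfy $x_{e_1}=l\,x_e$, and it becomes $[u,u]$ if $u<\infty$ and all flows satisfy $x_{e_1}=u\,x_e$. If both cases apply, then $l=u$. In Example~\ref{ex:mentor} both intervals become $[2,2]$.

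\begin{theorem}\label{thm:completion}
The tightened expressions can be computed in polynomial time. A single-typed graph $G$ is contained in a correctly typed single-typed graph if and only if $\bag_G(n)$ fits $\tight(T)$ for every $T\in\Tsig$ and every node $n$ of type $T$.
\end{theorem}

To complete $G$, we subtract what its nodes use from a large multiple of a flow that has slack wherever slack is possible. The remainder describes the nodes to be added. Their missing arcs can be paired up, and a covering graph removes duplicate triples.

For deterministic schemas, several types per node do not help. A triple with predicate $p$ from a node of type $T$ to a node of type $S$ is \emph{admissible} if $p\in\Lambda(T)$ implies that $p\dbl S$ occurs in $\delta(T)$, and $p^-\in\Lambda(S)$ implies that $p^-\dbl T$ occurs in $\delta(S)$.

\begin{lemma}\label{lem:split}
Let $\Ssch$ be deterministic, and let $G$ be a single-typed graph whose triples are all admissible. If $G$ is contained in a correctly typed graph, then it is contained in a correctly typed single-typed graph.
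\end{lemma}

We also need to test whether a bag fits. For an RBE $E$, let $N(E)=1+sU$, where $s$ is the number of positions and $U$ is the product of the nonzero finite upper bounds of all repetitions.

\begin{lemma}\label{lem:fit}
A bag fits $E$ if and only if it does so after its entries are capped at $N(E)$. Deciding whether a bag, written in binary, fits an RBE is in NP. For single-occurrence schemas, whether a bag fits $\tight(T)$ is decidable in polynomial time.
\end{lemma}

\section{Relational to RDF Data Exchange}\label{sec:exchange}

We use the framework of~\cite{boneva18} with the schemas of Section~\ref{sec:prelim}.

\begin{definition}[Setting]
A \emph{setting} $\DES=(\Rsch,\Ssch,\Sigma_{\mathrm{st}},\Fsig)$ consists of a source schema, a ShEx schema, a finite set of st-tgds, and a finite set of IRI constructors. A \emph{constructor} of arity $k\ge0$ maps $k$-tuples of literals injectively to IRIs, and distinct constructors have disjoint ranges. An \emph{IRI term} is $f(\mathbf{t})$, with $f\in\Fsig$ and $\mathbf{t}$ a tuple of literal terms. An \emph{st-tgd} has the form $\varphi\Rightarrow\psi$. Its body $\varphi$ is a conjunction of source atoms containing all its variables. Its head $\psi$ is a conjunction of atoms $\Triple(s,p,o)$, $T(s)$, and $\Lit(t)$, where $s$ is an IRI term, $t$ a literal term, $o$ a term of either kind, $p$ a predicate, and $T\in\Tsig$.
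\end{definition}

Injectivity is not part of the definition in~\cite{boneva18}, but it is used in the proof of the main theorem there. Algorithms receive only the names and arities of the constructors.

\begin{definition}[Solution]
For an instance $I$, let $G_I$ be the typed graph obtained by instantiating the head of each st-tgd with every match of its body in $I$. Under the \emph{multi-type semantics}, a \emph{solution} for $I$ is a correctly typed graph containing $G_I$. Under the \emph{single-type semantics}, it must also be single-typed.
\end{definition}

Both semantics of ShEx come from~\cite{staworko15}.

\begin{definition}[Fully-typed setting]
A setting is \emph{fully-typed} if each constructor $f$ can be given a type $T_f\in\Tsig$ so that the following holds, where terms $f(\mathbf{t})$ have type $T_f$ and literal terms have type $\Lit$. Every head asserts the type of each of its terms, it asserts no other types, and all its triples are admissible.
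\end{definition}

In a fully-typed setting $G_I$ is single-typed and its triples are admissible. If the schema is deterministic, Lemma~\ref{lem:split} therefore shows that the same instances have solutions under both semantics. Our results on fully-typed settings assume that
\begin{equation}
\text{the semantics is single-type, or the schema is deterministic.}\tag{$*$}
\end{equation}

\section{Consistency}\label{sec:consistency}

\begin{definition}[Consistency]
A setting is \emph{consistent} if there is a solution for each valid instance of its source schema.
\end{definition}

Fix a fully-typed setting and a constructor $f$. We want a finite description of the bags that nodes built with $f$ can have. Each st-tgd with body $\varphi$ contributes the following \emph{$f$-ports}:
\begin{itemize}
\item a \emph{plain} port $(\varphi,\mathbf{t})$ for each head atom $T_f(f(\mathbf{t}))$;
\item a port $(\varphi,\mathbf{t},p\dbl S,o)$ for each head atom $\Triple(f(\mathbf{t}),p,o)$ with $p\in\Lambda(T_f)$;
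\item a port $(\varphi,\mathbf{t},p^-\dbl S,o)$ for each head atom $\Triple(o,p,f(\mathbf{t}))$ with $p^-\in\Lambda(T_f)$.
\end{itemize}
In the last two cases $S$ is the type of $o$. We call the third component the \emph{symbol} of the port and $o$ its \emph{neighbor term}.

Let $P$ be a nonempty set of $f$-ports. Take two copies $(\pi,1)$ and $(\pi,2)$ of each $\pi\in P$, all with disjoint variables. Let $\Phi_P$ be the conjunction of their bodies and of equalities saying that their tuples $\mathbf{t}$ all coincide. The set $P$ is \emph{feasible} if $\Phi_P$ has a match in some valid instance. Two copies with the same symbol are \emph{equivalent}, written $\approx$, if their neighbor terms have equal values under every match of $\Phi_P$ in every valid instance.

The \emph{profile} of a feasible set $P$ is the following bag. If some $\pi\in P$ with symbol $a$ has $(\pi,1)\not\approx(\pi,2)$, then $\prof_P(a)=\omega$. Otherwise $\prof_P(a)$ is the number of equivalence classes of copies with symbol $a$.

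\begin{lemma}\label{lem:profile}
For a finite bag $v$, the following are equivalent:
\begin{enumerate}
\item[(a)] $v\le\bag_{G_I}(n)$ for some valid $I$ and some node $n$ of $G_I$ in the range of $f$;
\item[(b)] $v\le\prof_P$ for some feasible set $P$ of at most $\max(1,|v|)$ $f$-ports;
\item[(c)] $v\le\prof_P$ for some feasible set $P$ of $f$-ports.
\end{enumerate}
\end{lemma}

Two copies of a port suffice because valid instances are closed under direct products. A port that gives a node two neighbors in $I$ gives it $2^k$ neighbors in $I^k$.

We call the setting \emph{shape-covered} if $\prof_P$ fits $\tight(T_f)$ for every constructor $f$ and every feasible set $P$ of $f$-ports. In Example~\ref{ex:mentor}, no feasible set contains both the email port and the phone port. The three outgoing mentor ports with $j=1$ form a feasible set whose profile has the entry $3$, and it does not fit the tightened shape. Without the rules for $i=3$, all profiles fit.

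\begin{theorem}\label{thm:main}
A fully-typed setting that satisfies $(*)$ is consistent if and only if it is shape-covered.
\end{theorem}

This contains the characterization of~\cite{boneva18}. For the schemas used there (F4) is vacuous, and tightening changes nothing. A profile then fits exactly when it is at most $1$ on the symbols of multiplicity \texttt{1} or \texttt{?}. By Lemma~\ref{lem:profile}(b), it suffices to check this for sets of one or two ports. That check says that two st-tgds producing such a symbol for the same subject must agree on the object, which is key-coveredness.

\begin{theorem}\label{thm:decidable}
Let $\mathcal{C}$ be a class of source schemas. Consistency of fully-typed settings that satisfy $(*)$ and have their source schema in $\mathcal{C}$ is decidable if and only if it is decidable whether a given schema in $\mathcal{C}$ implies a given egd.
\end{theorem}

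Call a source schema \emph{standard} if it consists either of fds and unary inclusion dependencies, or of one primary key per relation and foreign keys of any arity that reference these primary keys. Cyclic references are allowed in both cases.

\begin{theorem}\label{thm:complexity}
Consistency of fully-typed settings that satisfy $(*)$ and have a standard source schema is
\begin{enumerate}
\item $\Pi_2^p$-complete in general;
\item coNP-complete for single-occurrence ShEx schemas;
\item in polynomial time for $k$-flat ShEx schemas, for every fixed $k$.
\end{enumerate}
Both lower bounds hold with primary keys alone and one deterministic inverse-free shape.
\end{theorem}

Thus inverse predicates and these inclusion dependencies do not raise the complexity of any of the three cases.

\section{Relaxing the Assumptions}\label{sec:relax}

\subsubsection*{Weak Typing.}
Consider a setting, not necessarily fully-typed, whose ShEx schema is deterministic and inverse-free and whose source has only fds. Under the multi-type semantics a node may now inherit several types from its predecessors. The \emph{propagation graph} records how this can happen. Its vertices are the pairs $(T,f)\in\Tsig\times\Fsig$, and $(T,f)$ is \emph{initial} if some head contains an atom $T(f(\mathbf{t}))$. An st-tgd labels an edge from $(T,f)$ to $(S,g)$ if its head contains an atom $\Triple(f(\mathbf{t}),p,g(\mathbf{t}'))$ such that $p\dbl S$ occurs in $\delta(T)$, and does not contain $S(g(\mathbf{t}'))$.

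A relation is \emph{free} if it has no nontrivial fd. The setting is \emph{weakly-typed} if, on every cycle reachable from an initial vertex, the st-tgds labeling the edges use only free relations. Among the settings considered here, this class contains all fully-typed ones, all those with a non-recursive ShEx schema, and all those without source constraints. It also contains the bug report example of~\cite{boneva18}, which is not fully-typed.

\begin{theorem}\label{thm:weak}
Under the multi-type semantics, consistency is EXPTIME-complete for weakly-typed settings with source fds and a deterministic inverse-free ShEx schema.
\end{theorem}

\subsubsection*{Finite Domains and Templates.}
Two features of practical mappings invalidate the product argument. The first is a \emph{finite-domain column}, such as a Boolean one, whose values in a valid instance must come from an explicitly listed set. The second is a \emph{template}: literals and IRIs are spelled as words over a finite alphabet, and a constructor is given as $f(x_1,\dots,x_k)=w_0x_1w_1\cdots x_kw_k$ with fixed words $w_i$. A template need not be injective, and two templates may produce the same IRI. Theorem~\ref{thm:completion} does not depend on the source and remains available in both cases.

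\begin{theorem}\label{thm:concrete}
Consider fully-typed settings that satisfy $(*)$ and whose source has fds and finite-domain columns.
\begin{enumerate}
\item Consistency is coNEXPTIME-complete. The lower bound holds with primary keys, Boolean columns, and a ShEx schema with a single triple constraint.
\item Consistency is decidable when the constructors are arbitrary templates, provided that templates of different types have disjoint ranges.
\end{enumerate}
\end{theorem}

\section{Conclusion and Future Work}\label{sec:conclusion}

For fully-typed settings that satisfy $(*)$, consistency splits into two independent parts. The source determines finitely many profiles, the target determines the tightened shapes, and the setting is consistent exactly when the former fit the latter. This gives tight complexity bounds for arbitrary regular bag expressions.

Our results do not cover nondeterministic schemas under the multi-type semantics, or types that propagate along cycles through relations with fds. Natural next steps are the Boolean connectives and value constraints of ShEx~2~\cite{boneva17}, and the exact complexity in the presence of templates.

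\newpage
\appendix

\section{ShEx Schemas as Systems of Inequalities}

The \emph{count vector} of a finite family of derivations gives, for each position, the number of vertices labeled by it.

\begin{lemma}\label{lem:forest}
An integer vector $x$ is the count vector of a family of derivations of the expressions $\delta(T)$ if and only if it satisfies (F1)--(F3). The family then has $x_{r_T}$ derivations of $\delta(T)$.
\end{lemma}
\begin{proof}
Necessity is immediate. For sufficiency, create $x_{r_T}$ roots for each $T$ and proceed top-down. Suppose that the $x_e$ vertices labeled $e$ exist. For a concatenation, give each of them both children. For a disjunction, give a child $e_1$ to $x_{e_1}$ of them and a child $e_2$ to the others. For a repetition, (F2) and (F3) allow us to distribute $x_{e_1}$ children so that each vertex gets between $l$ and $u$. No vertex is labeled $\emptyset$, by (F1).\qed
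\end{proof}

\subsection{Proof of Theorem~\ref{thm:completion}}

Call an inequality of (F1) or (F2) \emph{forced} if all flows satisfy it with equality. Derivations of $\tight(T)$ are derivations of $\delta(T)$, and we have:
\begin{quote}
$(\dagger)$ A family of derivations of the expressions $\delta(T)$ consists of derivations of the tightened expressions if and only if its count vector satisfies all forced inequalities with equality.
\end{quote}
Indeed, $x_e=0$ means that $e$ is unused. Each vertex labeled $e=e_1^{[l,u]}$ has at least $l$ children, so $x_{e_1}=l\,x_e$ means that each has exactly $l$. The case of $u$ is symmetric.

\paragraph{Computing the tightened expressions.}
It suffices to find the forced inequalities. For a set $Z$ of positions, let $C_Z$ be the cone of rational vectors that satisfy (F1), (F2), (F4) and vanish on $Z$. Start with $Z=\emptyset$ and apply the following steps until nothing changes:
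\begin{itemize}
\item add every position that vanishes on all of $C_Z$, found by linear programming;
\item if a repetition $e_1^{[l,u]}$ is in $Z$, add $e_1$;
\item if $r_S\in Z$, add all occurrences of symbols $\ell\dbl S$.
\end{itemize}
This takes polynomial time, and every flow stays in $C_Z$. At the end, summing suitable vectors gives some $z_0\in C_Z$ that vanishes exactly on $Z$. For any $x\in C_Z$, the vector $x+z_0$ also vanishes exactly on $Z$. It therefore satisfies (F3) and (F5) and is a flow. An inequality that is strict for $x$ is strict for $x+z_0$. Hence an inequality is forced if and only if it is an equality on all of $C_Z$, which linear programming decides.

\paragraph{Necessity.}
Let $J$ be a correctly typed single-typed graph containing $G$. For every non-literal node $n$ of $J$, of type $T$, choose a derivation of $\delta(T)$ with yield $\bag_J(n)$. The count vector of this family satisfies (F1)--(F3). It satisfies (F4), since both sides count the $p$-triples of $J$ from type $T$ to type $S$. It satisfies (F5), since an arc with symbol $\ell\dbl S$ ends at a node of type $S$. So it is a flow, and $(\dagger)$ gives $\bag_J(n)\in L(\tight(T))$. For the nodes of $G$ we have $\bag_G(n)\le\bag_J(n)$.

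\paragraph{Sufficiency: adding nodes.}
For each non-literal node $n$ of $G$, of type $T$, choose a derivation of $\tight(T)$ with yield $w_n\ge\bag_G(n)$. Let $c$ be the count vector of this family. By summing and scaling flows, choose an integer flow $z$ in which every unforced inequality is strict. Put $y=Mz-c$ for a positive integer $M$.

The vector $y$ satisfies the equations of (F1). By $(\dagger)$, it satisfies the forced inequalities with equality. We take $M$ so large that it satisfies the other inequalities strictly. Then $y$ vanishes exactly on the dead positions, so it also satisfies (F3). By Lemma~\ref{lem:forest}, $y$ is the count vector of a family of derivations. For each derivation of $\delta(T)$ in this family, add to $G$ an isolated blank node $n$ of type $T$, and let $w_n$ be its yield. Call the resulting graph $G'$. It has $Mz_{r_T}$ nodes of type $T$, and
\begin{equation}\label{eq:total}
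\sum_{n\text{ of type }T}w_n(a)=M\,z(T,a)\qquad\text{for all $T\in\Tsig$ and all symbols $a$.}
\end{equation}

\paragraph{Sufficiency: adding edges.}
Give each non-literal node $n$ exactly $w_n(a)-\bag_{G'}(n)(a)$ \emph{stubs} with symbol $a$. We turn the stubs into new edges, allowing parallel edges for the moment.

Suppose that $p\in\Lambda(T)$ and $p^-\in\Lambda(S)$. The $p$-triples of $G'$ from type $T$ to type $S$ contribute equally to the bags at both ends. By \eqref{eq:total} and (F4), there are thus as many stubs $p\dbl S$ at nodes of type $T$ as stubs $p^-\dbl T$ at nodes of type $S$. Pair them up arbitrarily and turn each pair into a $p$-edge.

Every remaining stub has a symbol $\ell\dbl S$ with $\ell^-\notin\Lambda(S)$. If $S=\Lit$, connect it to a fresh literal. Otherwise \eqref{eq:total} and (F5) give $z_{r_S}>0$, so there is a node of type $S$, and we connect the stub to it in the direction given by $\ell$. This does not affect the bag at that end of the edge. We obtain a multigraph $H$ in which each non-literal node $n$ has the bag $w_n$, counted with multiplicities.

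\paragraph{Sufficiency: removing parallel edges.}
Give the triples of $G$ the number $0$, and number the new edges $1,\dots,K-1$. The graph $J$ has a node $(n,j)$, with the type of $n$, for each node $n$ of $H$ and each $j\in\mathbb{Z}_K$. A $p$-edge of $H$ from $n$ to $m$ with number $i$ gives the triples $((n,j),p,(m,j+i))$ for $j\in\mathbb{Z}_K$. Parallel $p$-edges have different numbers, so all these triples are distinct. Hence $\bag_J(n,j)=w_n$ for non-literal $n$, and $J$ is correctly typed. Rename $(n,0)$ to $n$ for the nodes $n$ of $G$, and rename the other nodes to fresh blank nodes or literals according to their type. Then $J$ contains $G$.\qed

\subsection{Proof of Lemma~\ref{lem:split}}

Let $J$ be correctly typed and contain $G$. Define $J'$ to have a node $(n,T)$ of type $T$ for each node $n$ of $J$ and each $T\in\typing(n)$. Its triples are the admissible triples $((n,T),p,(m,S))$ such that $(n,p,m)$ is in $J$.

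Consider a node $(n,T)$ and an arc $(n,\ell,m)$ of $J$ with $\ell\in\Lambda(T)$. Correctness of $J$ chooses for this arc a type $S\in\typing(m)$ such that $\ell\dbl S$ occurs in $\delta(T)$. By (D2) the corresponding triple is admissible, so $J'$ has the arc $((n,T),\ell,(m,S))$. By (D1) it has no arc $((n,T),\ell,(m,S'))$ with $S'\ne S$. Thus $\bag_{J'}(n,T)$ is the bag chosen for $n$ and $T$ in $J$, and $J'$ is correctly typed.

Rename $(n,T)$ to $n$ when $n$ has type $T$ in $G$, and give the other nodes fresh names. As the triples of $G$ are admissible, the result contains $G$.\qed

\subsection{Proof of Lemma~\ref{lem:fit}}

In a derivation of $E$, fewer than $N(E)$ leaves have no ancestor that is a repetition with $u=\infty$. So if the yield has at least $N(E)$ copies of $a$, one of them lies below such a vertex. Duplicating the child subtree that contains it gives a derivation with more copies of $a$ and no fewer of any other symbol. Repeating this, we turn a yield above the capped bag into a yield above any given finite bag below the original one. The converse is trivial.

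For membership in NP, cap the bag. By Lemma~\ref{lem:forest}, we then need an integer vector that satisfies (F1)--(F3), has value $1$ at the root, and has large enough symbol counts. For each instance of (F3), guess whether $x_e\ge1$ or $x_{e_1}=0$. What remains is an integer program of polynomial size.

Now let the schema be single-occurrence and let $v$ be the capped bag. Define $\mu$ on the positions of $\tight(T)$, with the convention $\infty\cdot0=0$:
\begin{gather*}
\mu(\emptyset)=\mu(\varepsilon)=0,\qquad\mu(a)=v(a),\qquad\mu(e_1,e_2)=\max(\mu(e_1),\mu(e_2)),\\
\mu(e_1\mid e_2)=\mu(e_1)+\mu(e_2),\qquad\mu(e_1^{[l,u]})=\min\{n\in\mathbb{N}: un\ge\mu(e_1)\}.
\end{gather*}
We claim that a live position $e$ has $n$ derivations whose total yield is at least $v$ on the symbols of $e$ if and only if $n\ge\mu(e)$. This is clear for $\varepsilon$ and for symbols. The operands of a binary operator have disjoint sets of symbols. In a live concatenation both are live, and each is derived $n$ times. In a live disjunction at least one is live, and $n$ is split freely between the live ones. In a live repetition with a dead operand, the tightened interval is $[0,0]$ and every $n$ works. If the operand $e_1$ is live, then $u\ge1$, and $n$ derivations of $e$ amount to $m$ derivations of $e_1$ for any $m$ with $ln\le m\le un$. The claim follows by induction.

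Hence $v$ fits $\tight(T)$ if and only if $r_T$ is live, $v$ vanishes outside the symbols of $\tight(T)$, and $\mu(r_T)\le1$.\qed

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:decidable}, and \ref{thm:complexity}}

By Lemma~\ref{lem:split} we may work with the single-type semantics throughout this section.

The \emph{product} of instances $I_1,\dots,I_k$, with $k\ge1$, has $k$-tuples of literals as values. It contains a fact when, for every $j$, the $j$-th projection of that fact is in $I_j$. We rename the tuples injectively to literals so that $(c,\dots,c)$ becomes $c$ for each literal $c$ mentioned in the setting. The matches of a conjunction in the product are exactly the tuples $h_1\times\dots\times h_k$ of matches in the factors. We use two consequences.
\begin{enumerate}
\item[(P1)] A product of valid instances is valid. Indeed, a match of the body of a dependency projects to each factor, and the witnesses or equalities obtained there combine coordinatewise.
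\item[(P2)] For terms $o,o'$ of the setting, $(h_1\times\dots\times h_k)(o)=(h'_1\times\dots\times h'_k)(o')$ if and only if $h_j(o)=h'_j(o')$ for all $j$. This is clear for two literal terms. For two terms with the same constructor it follows by injectivity. In all other cases both sides are false.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:profile}}

(a)$\Rightarrow$(b). Let $n=f(\mathbf{b})$. If $|v|=0$, take for $P$ one plain port that produces $n$. Otherwise choose $|v|$ distinct arcs at $n$ whose symbols form $v$. For each of them choose a port and a match of its body in $I$ that produce it. Let $P$ be the set of these ports. As constructors are injective and have disjoint ranges, these are $f$-ports, and each match sends the tuple $\mathbf{t}$ of its port to $\mathbf{b}$. Assigning to every copy of a port any of the matches chosen for that port therefore gives a match of $\Phi_P$. In particular $P$ is feasible.

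Suppose that $\prof_P(a)$ is finite. Two chosen arcs with symbol $a$ lead to different nodes. They cannot come from the same port $\pi$, since $(\pi,1)\approx(\pi,2)$. So they come from distinct ports $\pi,\pi'$, and their matches show that $(\pi,1)\not\approx(\pi',1)$. Hence $v(a)\le\prof_P(a)$.

(b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). Take a valid instance with a match of $\Phi_P$. For every inequivalent pair of copies with the same symbol, take also a valid instance with a match of $\Phi_P$ that separates their neighbor terms. By (P1) and (P2), the product of all these is a valid instance $I$ with a match $h$ that separates all such pairs at once.

Choose $k\ge1$ with $2^k\ge|v|$. In $G_{I^k}$, let $n$ be the common value of the terms $f(\mathbf{t})$ under $h\times\dots\times h$. If $\prof_P(a)$ is finite, this match alone gives $n$ at least $\prof_P(a)$ arcs with symbol $a$. If $\prof_P(a)=\omega$, then $h$ provides two matches $g_1,g_2$ of the body of one port with symbol $a$, which agree on $\mathbf{t}$ and differ on the neighbor term. The $2^k$ matches $g_{i_1}\times\dots\times g_{i_k}$ with $i_1,\dots,i_k\in\{1,2\}$ all produce arcs at $n$, and these arcs are distinct by (P2). Thus $v\le\bag_{G_{I^k}}(n)$.\qed

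\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:completion}, the setting is consistent if and only if $\bag_{G_I}(n)$ fits $\tight(T_f)$ for every $f$, every valid $I$, and every node $n$ of $G_I$ in the range of $f$. Fitting is closed downwards. So the condition says that every bag satisfying (a) of Lemma~\ref{lem:profile} fits $\tight(T_f)$. By that lemma, these are exactly the finite bags below the profiles of feasible sets of $f$-ports. They all fit if and only if the profiles do.\qed

\subsection{Proof of Theorem~\ref{thm:decidable}}

Suppose that implication is decidable. Eliminate the equalities of $\Phi_P$ by unification. If this fails, $P$ is infeasible. Otherwise $P$ is infeasible exactly when $\Rsch$ implies $\Phi_P\Rightarrow c=c'$ for two distinct literals $c,c'$. An equality between neighbor terms is either always false or equivalent to a conjunction of equalities between literal terms. So for feasible $P$, finitely many implication tests determine $\approx$ and $\prof_P$. Theorem~\ref{thm:completion} and Lemma~\ref{lem:fit} then allow us to test shape-coveredness.

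For the converse, and again in the lower bounds of Theorem~\ref{thm:complexity}, we use settings with one shape $T$ whose symbols all have the form $p\dbl\Lit$. Such a schema is deterministic and inverse-free. An instance has a solution exactly when all its bags fit $\delta(T)$, because missing arcs can be sent to fresh literals. We omit the type atoms required by full typing.

Given an egd $\varphi(\mathbf{x})\Rightarrow t=t'$, take $\delta(T)=(p\dbl\Lit)^{[0,1]}$ and the st-tgd
\[
\varphi(\mathbf{x})\Rightarrow\Triple(f(\mathbf{x}),p,t)\land\Triple(f(\mathbf{x}),p,t').
\]
This setting is consistent if and only if the egd is implied.\qed

\subsection{Proof of Theorem~\ref{thm:complexity}}

\paragraph{Computing profiles.}
For every standard schema there is a set $\Gamma$ of fds such that valid instances satisfy $\Gamma$, and every instance satisfying $\Gamma$ is contained in a valid one.

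For primary and foreign keys, let $\Gamma$ consist of the primary keys. Given an instance satisfying $\Gamma$, let $D$ be its set of values. For each relation and each tuple over $D$ that is not yet a key value of that relation, add one fact over $D$ with that key value. The keys still hold, and now all foreign keys hold too.

For fds and unary inclusion dependencies, let $\Gamma$ be the set of all implied fds. Membership in $\Gamma$ is decidable in polynomial time~\cite{cosmadakis90}. The extension property follows from Theorem~III.5 in the extended version of~\cite{amarilli15}: if a set $\Sigma$ of fds and unary inclusion dependencies is closed under finite implication, then every finite instance satisfying the fds of $\Sigma$ is contained in a finite instance satisfying $\Sigma$.

Given $P$, eliminate the equalities of $\Phi_P$ and chase with $\Gamma$. That is, while two atoms of a relation $R$ agree exactly on a set $X$ of columns, and $\Gamma$ entails $R:X\to j$ for some $j\notin X$, unify their $j$-th terms. Each step removes a variable or fails, so this takes polynomial time. All the equalities derived hold under every match in a valid instance. Thus $P$ is infeasible if the chase fails. Otherwise, replace the remaining variables by distinct fresh literals. The result satisfies $\Gamma$ and extends to a valid instance. So $P$ is feasible, and two copies are equivalent exactly when the chase has made their neighbor terms identical.

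\paragraph{Upper bounds.}
To show inconsistency, guess $f$ and $P$, check feasibility, and compute $\prof_P$ and $\tight(T_f)$ in polynomial time. Then check that the profile does not fit. By Lemma~\ref{lem:fit}, this puts consistency in $\Pi_2^p$, and in coNP for single-occurrence schemas.

Let the schema be $k$-flat. If $r_T$ is dead, no bag fits $\tight(T)$. Otherwise $v$ fits exactly when each $v(a)$ is at most the tightened upper bound of $a$, taken to be $0$ for symbols that do not occur. Each of these bounds is infinite or at most $k$. So every bag that does not fit lies above one of size at most $k+1$ that does not fit. By Lemma~\ref{lem:profile}(b), it suffices to examine the polynomially many sets of at most $k+1$ ports.

\paragraph{$\Pi_2^p$-hardness.}
Consider a formula $\forall\mathbf{X}\exists\mathbf{Y}.\,C_1\land\dots\land C_m$ with nonempty clauses. The source has a unary relation $A$ and, for each $X\in\mathbf{X}$, a binary relation $V_X$ whose first column is the key. The st-tgds are
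\begin{gather*}
V_X(x,1)\Rightarrow\Triple(f(x),p_X,x),\qquad V_X(x,0)\Rightarrow\Triple(f(x),p_{\neg X},x),\\
A(x)\Rightarrow\Triple(f(x),q_j,x)\qquad(1\le j\le m).
\end{gather*}
For a variable or negated variable $\lambda$, let $E_\lambda$ be the concatenation of the symbols $q_j\dbl\Lit$ with $\lambda\in C_j$, together with $p_\lambda\dbl\Lit$ if the variable of $\lambda$ is in $\mathbf{X}$. Let $\delta(T)$ be the concatenation of $(E_Z\mid E_{\neg Z})$ over all variables $Z$.

By the keys, an exported bag describes a partial assignment of $\mathbf{X}$ and has each $q_j$ at most once. Every total assignment together with all the $q_j$ is exported from some valid instance. Such a bag fits $\delta(T)$ exactly when the assignment extends to one satisfying all clauses. So the setting is consistent if and only if the formula is true.

\paragraph{coNP-hardness.}
Take an undirected graph and a number $k\ge1$, and regard vertices and edges as literals. The source has a unary relation $A$ and a ternary relation $R$ whose first two columns form the key. Let $\delta(T)=(p\dbl\Lit)^{[0,k-1]}$. For each vertex $w$ take the st-tgd
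\[
A(x)\land\bigwedge_{\text{edges }e\ni w}R(x,e,w)\Rightarrow\Triple(f(x),p,w).
\]
By the key, the objects exported for one subject form an independent set. Conversely, for every independent set there is a valid instance that exports all its vertices for one subject. So the setting is inconsistent if and only if there is an independent set of size $k$.\qed

\section{Proofs of Theorems~\ref{thm:weak} and \ref{thm:concrete}}

\subsection{Proof of Theorem~\ref{thm:weak}}

\paragraph{Good bags.}
The schema is deterministic and inverse-free, so we may read $\delta(T)$ as an expression over predicates. Bags in this proof are over the predicates mentioned in the setting, and $\deg(n)$ is the bag of such predicates on the triples with subject $n$. For $X\subseteq\Tsig$, let $X_p$ be the set of types $S$ such that $p\dbl S$ occurs in $\delta(T)$ for some $T\in X$. A finite bag $w$ \emph{satisfies} $X$ if, for all $T\in X$, its restriction to $\Lambda(T)$ is in $L(\delta(T))$.

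Call a family of subsets of $\Tsig\cup\{\Lit\}$ \emph{closed} if each member $X\ne\{\Lit\}$ is a subset of $\Tsig$ and is satisfied by some $w$ such that $X_p$ is in the family whenever $w(p)>0$. Let $\mathcal{G}$ be the largest closed family. A bag $w$ is \emph{good for $X$} if it satisfies $X$ and $X_p\in\mathcal{G}$ whenever $w(p)>0$. A bag, possibly with entries $\omega$, \emph{suits} $X$ if every finite bag below it is below a bag good for $X$.

These notions are decidable in exponential time. As in the proof of Lemma~\ref{lem:fit}, the bags that satisfy $X$ and vanish on prescribed predicates are described by a union of exponentially many integer programs of polynomial size, in nonnegative variables. So $\mathcal{G}$ can be computed by repeatedly deleting sets that violate closedness. To test whether $v$ suits $X$, take the programs describing the bags $w$ good for $X$, and add $w(p)\ge v(p)$ for the finite entries of $v$. As there are finitely many programs, $v$ suits $X$ exactly when one of them has integer solutions that are arbitrarily large on all $\omega$-coordinates at once. This holds if and only if the program has an integer solution and its recession cone has a rational vector that is positive on all these coordinates.

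\paragraph{A local criterion.}
Let $G_I^+$ be the closure of $G_I$ under the following rule: if $n$ has type $T$, $(n,p,m)$ is a triple, $m$ is an IRI, and $p\dbl S$ occurs in $\delta(T)$ with $S\in\Tsig$, then $m$ gets type $S$. By (D1), every solution contains $G_I^+$. We claim that $I$ has a solution if and only if, for every IRI node $n$ of $G_I^+$ and every $X\subseteq\typing(n)$:
\begin{enumerate}
\item[(i)] for each triple $(n,p,m)$, we have $X_p\subseteq\{\Lit\}$ if $m$ is a literal, and $X_p\subseteq\Tsig$ otherwise;
\item[(ii)] $\deg(n)$ suits $X$.
\end{enumerate}
Let $J$ be a solution, let $n$ be any non-literal node of $J$, and let $X$ be a set of types that $n$ has in $J$. The degree of $n$ in $J$ satisfies $X$, and each $p$-successor of $n$ has all the types in $X_p$. This gives (i). It also shows that the subsets of the type sets of $J$ form a closed family. So the degree of $n$ in $J$ is good for $X$, which gives (ii).

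Conversely, assume (i) and (ii). For each IRI node $n$, choose a bag above $\deg(n)$ that is good for $\typing(n)$. Choose also a good bag for each $Y\in\mathcal{G}$ other than $\{\Lit\}$. Let $K$ bound all entries of the chosen bags. For each $Y\in\mathcal{G}$, add $K$ fresh nodes with type set $Y$. Then raise the degree of every non-literal node, old or fresh, to its chosen bag. If the node has type set $X$, do so by adding $p$-triples to distinct fresh nodes with type set $X_p$. The objects of the old triples have the required types by (i) and the definition of $G_I^+$. So the result is a solution.

\paragraph{Witnesses.}
Define $\deg^\omega(n)$ like $\deg(n)$, except that its entry for $p$ is $\omega$ if a single head atom of one st-tgd produces two different $p$-triples with subject $n$. A \emph{witness} consists of a valid instance $I$, an IRI node $n$ of $G_I^+$, and a set $X\subseteq\typing(n)$, such that (i) fails or $\deg^\omega(n)$ does not suit $X$.

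By the local criterion, an inconsistent setting has a witness. Conversely, take a witness. If (i) fails, $I$ has no solution. Otherwise consider $I^k$, which is valid by (P1). The diagonal embedding of $I$ in $I^k$ induces an embedding of $G_I^+$ in $G_{I^k}^+$. As in the proof of Lemma~\ref{lem:profile}, the image of $n$ has at least $2^k$ $p$-successors whenever $\deg^\omega(n)(p)=\omega$. For large $k$ it violates (ii), so the setting is inconsistent.

\paragraph{Small witnesses.}
Given a witness, we \emph{keep} polynomially many matches of st-tgd bodies. For each head atom $\Triple(s,p,o)$, keep two matches that produce different triples with subject $n$, or one match if the atom produces exactly one such triple.

For each $T\in X$, choose a shortest sequence of matches that gives $n$ the type $T$. The first match asserts a type, and each later one produces a triple along which a type is propagated. By minimality, no later match asserts the propagated type itself. So the sequence follows a walk from an initial vertex of the propagation graph. A step along an edge that lies on no cycle enters a new strongly connected component, so there are fewer than $|\Tsig||\Fsig|$ such steps. Keep the first match and the matches of these steps. By weak typing, the other matches of the sequence use only free relations.

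Let $B$ be a nonempty set of literals, of polynomial size, that contains the literals of the setting, the values of the kept matches, and the arguments of $n$. Let $\rho$ map all literals into $B$ and fix $B$ pointwise. Let $I'$ consist of the facts used by the kept matches and of all facts over $B$ in free relations. It is valid, because its non-free relations are subsets of those of $I$.

Composing the matches of each chosen sequence with $\rho$ gives matches in $I'$, and these derive the same type for $n$. So $n$ has all the types of $X$ in $G_{I'}^+$. The kept matches ensure that $\deg^\omega(n)$ does not decrease. They also preserve any failure of (i), since the head atom determines whether the object is a literal. Hence $(I',n,X)$ is a witness.

Up to renaming the literals not mentioned in the setting, there are exponentially many instances of this form. Each can be examined in exponential time, which proves the upper bound.

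\paragraph{Lower bound.}
Acceptance by alternating Turing machines in polynomial space is EXPTIME-complete~\cite{chandra81}. Take such a machine and an input. We may assume that all computation paths halt and stay within the cells $0,\dots,s-1$, and that each non-halting state has a transition for every tape symbol. A transition is written $\tau=(q,\gamma,q',\gamma',d)$, and head positions are computed modulo $s$.

The predicates are the pairs $(i,\tau)$ of a cell and a transition, and every $\Lambda(T)$ consists of all of them. There is a type $[j,\gamma]$ for each cell $j$ and tape symbol $\gamma$. Its expression is the concatenation of
\begin{itemize}
\item $((i,\tau)\dbl[j,\gamma])^{[0,\infty]}$ for all $i\ne j$ and all $\tau$, and
\item $((j,\tau)\dbl[j,\gamma'])^{[0,\infty]}$ for all $\tau$ that read $\gamma$, where $\gamma'$ is the symbol written by $\tau$.
\end{itemize}
There is also a type $\langle q,i\rangle$ for each state $q$ and cell $i$. Its expression is $\varepsilon$ if $q$ accepts and $\emptyset$ if $q$ rejects. Otherwise it is the disjunction of expressions $E_\gamma$ over all tape symbols $\gamma$. The expression $E_\gamma$ combines the symbols $(i,\tau)\dbl\langle q',i+d\rangle$ for all $\tau=(q,\gamma,q',\gamma',d)$, by disjunction if $q$ is existential and by concatenation if $q$ is universal. The only st-tgd has body $A(x)$ and gives $f(x)$ the types describing the initial configuration. The schema is deterministic and the propagation graph has no edges.

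Suppose that a node of a solution has all the types of a reachable configuration. The state is not rejecting. If it is not accepting, the node has a successor for one or for all applicable transitions, according to the kind of state, because the type of the scanned cell excludes transitions that read another symbol. Each such successor has all the types of the next configuration. By induction on the remaining running time, the configuration is accepting. Conversely, an accepting computation tree, copied once for each $A$-fact, is a solution. So the setting is consistent if and only if the machine accepts.\qed

\subsection{Proof of Theorem~\ref{thm:concrete}}

In both parts $G_I$ is single-typed and has admissible triples, so Lemma~\ref{lem:split} and Theorem~\ref{thm:completion} apply. Call a bag \emph{critical} for $T$ if it does not fit $\tight(T)$, uses only symbols of $\delta(T)$, and has entries at most $N(\tight(T))$. By Lemma~\ref{lem:fit}, the setting is inconsistent if and only if, for some valid $I$, some node $n$ of type $T$ has $\bag_{G_I}(n)\ge v$ for a critical bag $v$. Subsets of valid instances are valid. So we may assume that $I$ consists of the facts used by $|v|+1$ matches: one that produces $n$, and one for each of $|v|$ arcs at $n$.

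\paragraph{Part 1.}
Such an instance has exponential size. We can guess it, check its validity, compute $G_I$, and test all its bags in exponential time. This gives the upper bound.

For the lower bound we use 3-colorability of a graph on $\{0,1\}^m$ whose edge relation is given by a Boolean circuit. This problem is NEXPTIME-complete~\cite{papadimitriou86}. All columns are Boolean. The source has a relation $\mathit{Col}(\mathbf{x},\mathbf{c})$, where $\mathbf{x}$ has $m$ columns and is the key, and $\mathbf{c}$ has two columns. It also has a ternary relation $\mathit{Nand}$ whose first two columns form the key.

Build a circuit of NAND gates with inputs $\mathbf{x},\mathbf{c},\mathbf{y},\mathbf{d}$. It accepts when $\mathbf{c}\ne11$, $\mathbf{d}\ne11$, and either $\mathbf{c}\ne\mathbf{d}$ or $\mathbf{x}$ and $\mathbf{y}$ are not adjacent. Let $\chi$ be the conjunction of the four ground atoms of the NAND truth table and of one $\mathit{Nand}$ atom per gate, with a variable for each wire and the constant $1$ on the output wire. Take the st-tgd
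\[
\mathit{Col}(\mathbf{x},\mathbf{c})\land\mathit{Col}(\mathbf{y},\mathbf{d})\land\chi\Rightarrow\Triple(f(),p,g(\mathbf{x},\mathbf{y}))\land T(f())\land S(g(\mathbf{x},\mathbf{y})),
\]
with $\delta(T)=(p\dbl S)^{[0,4^m-1]}$ and $\delta(S)=\varepsilon$. If the body has a match in a valid instance, then $\mathit{Nand}$ is exactly the truth table. A valid instance has no solution if and only if all $4^m$ pairs $(\mathbf{x},\mathbf{y})$ are exported. This happens exactly when $\mathit{Nand}$ is the truth table and $\mathit{Col}$ is a proper 3-coloring of the whole graph.

\paragraph{Part 2.}
Enumerate the types $T$ and the finitely many bags $v$ critical for $T$. For each, enumerate the lists that consist of one plain port and of $|v|$ ports whose symbols form $v$. Ports may repeat and may belong to any constructors of type $T$. Give the members of the list disjoint variables. By the observation above, the setting is inconsistent if and only if, for some list, there is a valuation such that:
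\begin{itemize}
\item the terms $f(\mathbf{t})$ of all members denote the same word;
\item members with the same symbol have neighbor terms that denote different words;
\item the instantiated body atoms satisfy the fds and the domain restrictions.
\end{itemize}
These conditions form a Boolean combination of word equations. Satisfiability of such formulas is decidable by Makanin's theorem~\cite{makanin77,diekert02}.\qed

\end{document}
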